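# Well-posedness of convolutional equilibrium networks is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone operator equilibrium networks (monDEQs) have a unique equilibrium for every input because their weights satisfy $I-W\succeq mI$ with $m>0$. For convolutions, this guarantee holds at every image size. The condition is only sufficient, so one may hope for a test or parameterization that captures all well-posed networks. We prove three obstructions, each with the number of channels unrestricted. First, for ReLU and circular $3\times3$ convolutions, setting $m=0$ in the monDEQ parameterization makes well-posedness at all image sizes undecidable. Second, in the same setting, it is coNEXP-complete to distinguish ill-posed kernels from kernels with a given size-independent Lipschitz bound, written in binary. This unconditionally rules out a polynomial-time parameterization of the latter kernels by parameters of polynomial length. Finally, adding one global sum-pooling term to a convolutional monDEQ makes even approximation impossible. It is undecidable whether every positive multiple of the weights is well-posed at all sizes or none is, for each of ReLU, tanh, sigmoid and softplus.

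## 1 Introduction

Equilibrium networks [2] define their features as the solution of a fixed-point equation
$$z=\sigma(Wz+Ux+b).\tag{1}$$
Such a model defines a function only if the solution exists and is unique. Winston and Kolter [22] secured both properties with the parameterization
$$W=(1-m)I-A^TA+B-B^T,\qquad m>0.\tag{2}$$
Their guarantee does not depend on $U$, $b$ or $x$. When $A$ and $B$ are convolutions, it does not depend on the image size either.

However, (2) excludes many networks with unique equilibria, and later work has proposed weaker or different conditions [10, 13, 18]. For a dense ReLU layer, the limit of this program is known: the exact condition is that $I-W$ be a P-matrix, which is coNP-complete to decide [6, 19]. A convolution describes one matrix for each image size, so this does not settle the convolutional case. There the Fourier transform reduces monotonicity to a condition on two frequency variables, and one might expect a similar simplification of the exact condition.

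In this paper we show that the exact condition is undecidable, and that this already happens at $m=0$ in (2), for ReLU and circular $3\times3$ convolutions (Theorem 1). One might then settle for the kernels that stay well-posed under small changes of the weights. We identify these as the kernels whose Lipschitz constant is bounded over all image sizes (Proposition 1). We then determine the complexity of certifying such a bound (Theorem 2).

Finally, one might accept a test that is conservative by a large factor. Theorem 3 rules this out for all the usual saturating and rectifying activations, once the layer has a global pooling term or four linear channels. In our construction, two signals trace the computation of a Turing machine. Any error opens a short path of negative feedback, which outweighs the positive feedback along the full path. In all three theorems the number of channels is part of the input.

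## 2 Related work

**Well-posedness of equilibrium models.** Sufficient conditions include Perron–Frobenius bounds [9], strong monotonicity [22], its diagonally weighted form [18], and contraction conditions [10, 13]. Pabbaraju et al. [16] bound the Lipschitz constant of a monDEQ in terms of $m$. The determinant criterion that we use is classical in complementarity theory and circuit theory [19, 20]. The closest lower bound we know is Coxson's coNP-completeness theorem for a single matrix [6].

**Parameterizing convolutions.** Li et al. [15] show that a particular parameterization of orthogonal convolutions is incomplete. Whether every positive semidefinite convolution equals $A^TA$ for a convolution $A$ is a two-variable Fejér–Riesz problem; see [8]. These questions concern classes defined by matrix equations or inequalities. Ours concerns the class of well-posed networks itself, and applies to arbitrary algorithms.

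**Undecidability in translation-invariant systems.** Tilings give undecidability of reversibility for cellular automata [14] and of the spectral gap [7], and NEXP-hardness of ground-state problems [11]. Theorems 1 and 2 follow this method. The additional difficulty is that (1) has as many equations as unknowns and must remain monotone. Blondel and Tsitsiklis [4] prove that boundedness of matrix products is undecidable, but the growth rate in their problem can be approximated to any accuracy. The threshold in Theorem 3 cannot. That theorem borrows the idea of a walk that lays down symbols from domino snakes [1], and the idea of turning inconsistencies into chords from Bienstock [3].

## 3 The limits of well-posedness guarantees

This section states our results. The networks behind them are described in Section 4, and the proofs are in the appendices.

### 3.1 Preliminaries

**Well-posed networks.** An *activation* is a nondecreasing Lipschitz function $\sigma:\mathbb R\to\mathbb R$, applied elementwise. Write $y$ for $Ux+b$. A matrix $W$ is *well-posed* if $z=\sigma(Wz+y)$ has exactly one solution for every $y$, and *ill-posed* otherwise.

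Put $M=I-W$, and let $M_S$ be its principal submatrix on the index set $S$. Let $\mathcal D_d$ be the set of diagonal matrices with entries in $[0,d]$, and put $G_D=(I-DW)^{-1}D$. Unmarked norms are Euclidean or spectral, and $\succeq$ compares symmetric parts. The following facts are standard, and we prove them in Appendix A.

**Lemma 1.** *Let $d>0$.*

1. *If $\sigma$ is $d$-Lipschitz and $\det(I-DW)\ne0$ on $\mathcal D_d$, then $W$ is well-posed.*
2. *If $\sigma$ is bounded below and not $d$-Lipschitz, and $\det(I-DW)<0$ for some $D\in\mathcal D_d$, then some input has two equilibria.*
3. *For ReLU, well-posedness is equivalent to $\det(I-DW)\ne0$ on $\mathcal D_1$, and also to $\det M_S>0$ for all $S$. The Lipschitz constant of $y\mapsto z$ then equals $\max_{D\in\mathcal D_1}\|G_D\|=\max_S\|M_S^{-1}\|$.*

**Convolutions.** A kernel with $n$ channels acts on $s\times s$ images for every $s\ge3$, with circular or zero padding. We write $\|W\|_1$ for the sum of the absolute values of its entries, which bounds $\|W\|$ at every size. A *node* is a pair of a pixel and a channel.

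Sections 3.2 and 3.3 use ReLU and circular padding, the setting of the Fourier solvers in [22]. We define $\operatorname{gain}(W)$ as the supremum over $s$ of the Lipschitz constant of $y\mapsto z$. It is infinite if $W$ is ill-posed at some size. Under (2) it is at most $1/m$.

### 3.2 Removing the monotonicity margin

The smallest relaxation of (2) is to allow $m=0$.

**Theorem 1.** *Consider the $3\times3$ convolutions*
$$W=I-A^TA+B-B^T,\tag{3}$$
*where $A$ and $B$ are integer convolutions from $n$ channels to $n$ channels, of sizes $2\times2$ and $1\times1$. No algorithm that always halts can accept all such $W$ of finite gain and reject all that are ill-posed at some size. In particular, well-posedness at every size is undecidable.*

Thus every decidable sufficient condition misses some network of the form (3) that has a size-independent Lipschitz constant. Testing finitely many resolutions does not help: each size can be checked by Lemma 1, so the first ill-posed size has no computable upper bound.

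### 3.3 Parameterizing the robustly well-posed networks

For training, the kernels of interest are those that remain well-posed when the weights move slightly.

**Proposition 1.** *A convolution $W$ has finite gain if and only if, for some $\epsilon>0$, every convolution $W'$ with $\|W'-W\|_1\le\epsilon$ is well-posed at every size. Here $W'$ has the same channels as $W$ and any finite kernel size.*

Supplying a bound on the gain restores decidability, at a cost that we can determine.

**Theorem 2.** *Given a rational $3\times3$ kernel $W$ and a positive integer $\Lambda$ in binary, consider the problem of accepting if $\operatorname{gain}(W)\le\Lambda$ and rejecting if $W$ is ill-posed at some size.*

1. *This promise problem is coNEXP-complete, and it is hard already for kernels of the form (3).*
2. *Let $\Phi$ be a polynomial-time map from bit strings to rational $3\times3$ kernels, each well-posed at every size, and let $\pi$ be a polynomial. Then there is a pair $(W,\Lambda)$, of some bit length $k$, with $\operatorname{gain}(W)\le\Lambda$, such that no string $\theta$ of length at most $\pi(k)$ satisfies $\|\Phi(\theta)-W\|_1\le1/(2\Lambda)$.*

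The second statement needs no complexity assumption. All kernels in the missed ball have gain at most $2\Lambda$. In the hard instances, $\Lambda$ may be exponential in the length of the input.

### 3.4 Allowing conservative tests

The networks in Theorems 1 and 2 are close to the boundary of the well-posed set. We now give networks for which rescaling the activation does not make the question easier.

Let $\phi$ and $\psi$ be hidden states that are constant across pixels, so that each is specified by one number per channel. The operator $\phi\psi^T$ sums features over the image and broadcasts the result. We call it *sum pooling*, and we call $s^{-2}\phi\psi^T$ *mean pooling*.

**Theorem 3.** *From any Turing machine one can compute a network with integer parameters in each of the following forms:*

- *(a) $W=W_0+\phi\psi^T$, where $W_0$ is a $3\times3$ convolution with either padding and $I-W_0\succeq I$;*
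- *(b) a zero-padded $3\times3$ convolution without pooling, in which four channels use the identity in place of $\sigma$;*
- *(c) $W=W_0+s^{-2}\phi\psi^T$, where $W_0$ is a zero-padded $3\times3$ convolution.*

*If the machine does not halt on blank tape, the network is well-posed at every size, for every activation.*

*If it halts, then for every nonconstant activation that is bounded below, and all sufficiently large $s$, some input has two equilibria. In form (c), this conclusion also requires that $\sigma$ not be $\frac15$-Lipschitz.*

ReLU, tanh, sigmoid and softplus satisfy all these conditions. In form (a) with circular padding, pooling acts only at frequency zero. The monDEQ condition therefore holds with $m=1$ at every other frequency.

Multiplying $W$ by $t>0$ is equivalent to multiplying $\sigma$ by $t$, which gives the following consequence.

**Corollary 1.** *Fix one of these four activations. Consider any algorithm, not necessarily halting, that accepts a rational convolution with sum pooling only if it is well-posed at every size. There is a $W$ of form (a) such that every $tW$, $t>0$, is well-posed at every size, but the algorithm accepts none of them.*

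Arbitrarily small multiples can be ill-posed in form (a) because the norm of sum pooling grows with $s$. In form (c), $\|W\|$ is bounded over all sizes. It is still undecidable there whether all positive multiples are well-posed or $W$ itself is ill-posed.

## 4 Example networks

### 4.1 Monotone networks that encode binary constraints

A *binary system* is an integer convolution $L$ from $q$ channels to $q-2$ channels, whose output at pixel $p$ depends only on $p$, $p+e_1$ and $p+e_2$. The channel counts are no restriction, since we can add unused inputs or zero outputs.

A *solution of size $s$* is an image $\xi:\mathbb Z_s^2\to\{0,1\}^q$ with $\xi_1\equiv1$ and $L\xi=0$. A *solution of radius $N$* is a binary image on $[-N,N]^2$ with $\xi_1\equiv1$ and $L\xi=0$ on $(-N,N)^2$.

Take $2q$ hidden channels $z=(\zeta,\bar\zeta)$, and define
$$Az=\Big(L\zeta,\ \ (\zeta_k+\bar\zeta_k-\zeta_1)_{k\le q},\ \ \big(\zeta_1(\cdot+e_i)-\zeta_1\big)_{i=1,2}\Big),\qquad Bz=(0,\zeta).\tag{4}$$
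With $W$ as in (3), we have $Mz=A^TAz+(\bar\zeta,-\zeta)$. On a null vector of a principal submatrix, the symmetric part imposes the linear equations. The skew part then forces one member of each pair $\zeta_k(p),\bar\zeta_k(p)$ to vanish, which makes the solution binary up to scale.

**Lemma 2.** *Let $W$ be given by (3) and (4), and let $\alpha=\|A\|_1$.*

1. *$W$ is ill-posed at size $s$ if and only if the system has a solution of size $s$.*
2. *In that case, $W+\epsilon I+V$ is ill-posed at size $s$ for every $\epsilon>0$ and every convolution $V$ with $\|V\|_1\le\epsilon$.*
3. *If the system has no solution of radius $N\ge1$, then $\operatorname{gain}(W)\le10^9\alpha^{10}N^8$.*

### 4.2 Pooled networks that check a computation

**The computation.** Write the run of a Turing machine as an array $a_t(j)$, $t\ge0$, $j\in\mathbb Z$. Row $0$ has a special symbol $\star$ at $j=0$. Row $t\ge1$ has markers $\triangleleft$ and $\triangleright$ at $j=-t$ and $j=t$. Between them is the tape after $t-1$ steps, with the state attached to the scanned cell. All cells with $|j|>t$ hold a void symbol $\bot$. The array obeys a local rule
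$$a_t(j)=F\big(a_{t-1}(j-1),a_{t-1}(j),a_{t-1}(j+1)\big),$$
where $F$ is a function on all triples of symbols, computable from the machine.

A triple is *admissible* if every entry to the right of a $\star$ or $\triangleright$, and every entry to the left of a $\star$ or $\triangleleft$, is $\bot$.

**Nodes.** There is one channel for each pair of a direction $\delta=\pm1$ and an admissible triple $(c_{-1},c_0,c_1)$. The node of this channel at pixel $(j,t)$ *claims* that pixel $(j+i,t-1)$ holds $c_i$, and it *writes* $F(c_{-1},c_0,c_1)$. One further *start* channel has direction $-1$, claims nothing and writes $\star$. Let $q$ be the number of channels.

A node is *halting* if the symbol it writes contains the halting state. Two nodes *conflict* if one makes a claim about the pixel of the other that differs from what the other writes.

**Edges.** A node *turns* if it is a start node, or has direction $+1$ and writes $\triangleright$, or has direction $-1$ and writes $\triangleleft$. A node at $(j,t)$ with direction $\delta$ has edges to:

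- all non-start nodes at $(j+\delta,t+1)$ with direction $-\delta$, if it turns;
- all non-start nodes at $(j+\delta,t)$ with direction $\delta$, otherwise.

The *true walk* begins at the start node at the origin and always chooses the correct triple. It sweeps the rows of the triangle $|j|\le t$ in alternating directions and writes the array $a$.

**Lemma 3.** *If the machine does not halt, any two walks in the plane from the same start node to halting nodes contain a conflicting pair of nodes, one from each walk.*

**The network.** Let $P$ be the adjacency matrix, with $P_{uv}=1$ for an edge $u\to v$. Let $C$ be the symmetric $0/1$ matrix of conflicts, $E$ the diagonal indicator of start nodes, and $h$ the indicator vector of halting nodes. The matrices $P$, $C$ and $E$ are $3\times3$ convolutions. On two copies of the channels, put
$$W=\begin{pmatrix}P-cI&hh^T\\E-C&P^T-cI\end{pmatrix},\qquad c=18q.\tag{5}$$
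This has form (a), with $\phi=(h,0)$ and $\psi=(0,h)$. Indeed, $P$ and $E-C$ have absolute row and column sums at most $9q$. Their norms are therefore at most $9q$, and $I-W_0\succeq I$.

The pooled signal enters the first copy at halting nodes and travels backward along edges. It crosses to the second copy, travels forward, and is pooled again. Crossing at a start node gives positive feedback, and crossing at a conflict gives negative feedback. The term $-cI$ attenuates long paths however steep the activation is.

### 4.3 Networks without sum pooling

**Linear channels.** Let $g(p)$ be the sum of the halting channels of the second copy at pixel $p$. With zero padding, add four linear channels
$$\begin{aligned}r_1(p)&=r_1(p-e_1)+g(p),&r_2(p)&=r_2(p+e_1)+g(p+e_1),\\ r_3(p)&=r_3(p-e_2)+r(p),&r_4(p)&=r_4(p+e_2)+r(p+e_2),\end{aligned}\tag{6}$$
where $r=r_1+r_2$. Then $r$ is the row sum of $g$, and $r_3+r_4$ is its sum over the image. Feeding $r_3+r_4$ into the halting channels of the first copy replaces $hh^T$. This gives form (b).

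**Mean pooling.** Let $T$ be the zero-padded shift of one channel to the right. Let $H$ copy one channel into all halting channels at the same pixel. Form (c) is
$$W=\begin{pmatrix}10T&0&s^{-2}\mathbf 1h^T\\H&P-cI&0\\0&E-C&P^T-cI\end{pmatrix}.\tag{7}$$
The added channel amplifies the pooled signal as it crosses the image.

## 5 Conclusion

For convolutional networks with arbitrarily many channels, strong monotonicity cannot be relaxed to a decidable condition that is also necessary. For circular ReLU networks, restricting attention to a given Lipschitz bound makes the problem decidable but provably inefficient. With pooling, no test captures the range of well-posed scalings even approximately.

Two questions remain open here. We have not found a fixed number of channels for which the results hold. We also do not know whether a gap like that of Theorem 3 occurs for a purely local convolution with the same activation on every channel.

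## Broader impact statement

This work is theoretical. It shows that checking a network at finitely many resolutions cannot in general establish uniqueness of its equilibria at other resolutions. It does not show that trained networks typically behave like our examples.

## A Background

### A.1 Proof of Lemma 1

Equilibria correspond to solutions of $\Psi(w)=y$, where $\Psi(w)=w-W\sigma(w)$ and $z=\sigma(w)$. We also use $\det(I-DW)=\det(I-WD)$.

*Part 1.* For any $w,w'$, the secant slopes of $\sigma$ form a matrix $D\in\mathcal D_d$ with $\Psi(w)-\Psi(w')=(I-WD)(w-w')$. By compactness of $\mathcal D_d$, there is $\kappa>0$ with $\|\Psi(w)-\Psi(w')\|\ge\kappa\|w-w'\|$. So $\Psi$ is injective with closed range. Its range is open by invariance of domain, hence it is bijective.

*Part 2.* By continuity we may assume that $D$ has positive diagonal entries. Shrinking it by a scalar, we may then assume $\det(I-DW)=0$. Choose a small vector $v\ne0$ with $v=WDv$.

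For $v_i\ne0$, the quotient $(\sigma(w_i+v_i)-\sigma(w_i))/v_i$ is continuous in $w_i$ and tends to $0$ as $w_i\to-\infty$. There is a point where $\sigma'>d$, and the quotient exceeds $d$ there because $v_i$ is small. So it equals $D_{ii}$ for some $w_i$. We obtain $w$ with $\sigma(w+v)-\sigma(w)=Dv\ne0$ and $\Psi(w+v)=\Psi(w)$.

*Part 3.* For ReLU, every $v$ and every $D\in\mathcal D_1$ admit a $w$ with $\sigma(w+v)-\sigma(w)=Dv$. A singular $I-DW$ therefore gives two equilibria as above, and Part 1 gives the converse. The determinant is affine in each diagonal entry of $D$, equals $1$ at $D=0$, and equals $\det M_S$ when $D$ is the indicator of $S$. This proves the second equivalence.

Differences of equilibria satisfy $\Delta z=G_D\Delta y$ for some $D\in\mathcal D_1$. Every pair $(D,\Delta y)$ occurs, by taking $v=(I-WD)^{-1}\Delta y$ above. So the Lipschitz constant is $\max_D\|G_D\|$. The equilibrium map is also continuous and piecewise linear. Its pieces are the matrices $M_S^{-1}$ extended by zero, which are the $G_D$ for indicator matrices $D$. ∎

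### A.2 Tilings and binary systems

A tile set is a finite set with horizontal and vertical compatibility relations. We use two published results.

- **(T1)** No decidable set contains all tile sets that fail to tile the plane while excluding all that have a doubly periodic tiling [12].
- **(T2)** Given a tile set, a tile $\tau_0$ and an integer $N$ in binary, it is NEXP-complete to decide whether the $N\times N$ square has a tiling with $\tau_0$ in its lower left corner [17].

Suppose that each pixel carries some bits, and that a Boolean circuit must accept the bits at $p$, $p+e_1$, $p+e_2$ for every $p$. This condition becomes a binary system of polynomial size if we give each gate its own channels. Negation of a bit $x$ is the equation $x+x'=\xi_1$. Conjunction of $x$ and $x'$ is the equation $x+x'=2x''+x'''$, with output $x''$ and a spare bit $x'''$. A last equation sets the output of the circuit equal to $\xi_1$.

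## B Proofs

### B.1 Proof of Lemma 2

*Part 1.* Since $z^TMz=\|Az\|^2\ge0$, the matrix $M_S+tI$ is nonsingular for all $t>0$. Its determinant is positive for large $t$, so $\det M_S\ge0$. By Lemma 1, $W$ is ill-posed exactly when some $M_S$ is singular. Equivalently, some $z\ne0$ satisfies
$$z_i(Mz)_i=0\quad\text{for all }i.\tag{8}$$

Summing (8) gives $Az=0$, and then (8) says that $\zeta_k(p)\bar\zeta_k(p)=0$. From $Az=0$, the channel $\zeta_1$ is a constant $\lambda$ and $\zeta_k+\bar\zeta_k=\lambda$. Each pair is therefore $(\lambda,0)$ or $(0,\lambda)$. Since $z\neq0$, we have $\lambda\ne0$, and $\xi=\zeta/\lambda$ is a solution. Conversely, a solution $\xi$ gives the vector $z=(\xi,\mathbf 1-\xi)$, which satisfies (8).

*Part 2.* Take this binary $z$, and let $W'=W+\epsilon I+V$. On the support of $z$,
$$(W'z)_i=1+\epsilon+(Vz)_i\ge1.$$
Put $D_{ii}=1/(W'z)_i$ there and $D_{ii}=0$ elsewhere. Then $D\in\mathcal D_1$ and $z=DW'z$, so $W'$ is ill-posed.

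*Part 3.* A solution of any size would extend periodically to one of radius $N$. So $W$ is well-posed at every size. Suppose the gain bound fails. By Lemma 1, at some size there is a unit vector $z$, supported on a set $S$, with
$$\|M_Sz\|\le\eta:=10^{-9}\alpha^{-10}N^{-8}.$$
We round $z$ to a solution of radius $N$. Note that $\alpha\ge\max(q,\|L\|_1,\|A\|)$.

By Cauchy–Schwarz, $\sum_i|z_i(Mz)_i|\le\eta$. Hence $\|Az\|^2\le\eta$, and
$$\sum_{p,k}|\zeta_k(p)\bar\zeta_k(p)|\le\eta+\|A^TAz\|\le\eta+\alpha\sqrt\eta.$$
Define the error at a pixel by $e(p)=\|(Az)(p)\|^2+\sum_k|\zeta_k(p)\bar\zeta_k(p)|$. Then
$$\sum_pe(p)\le3\alpha\sqrt\eta\le10^{-4}(\alpha N)^{-4}.$$
Extend $z$ periodically. By averaging over one period, some pixel $p_0$ with $z(p_0)\ne0$ satisfies
$$\sum_{p\in p_0+[-N,N]^2}e(p)\le(2N+1)^2\,10^{-4}(\alpha N)^{-4}\|z(p_0)\|^2.$$
Translate and rescale so that $p_0=0$ and $\|z(0)\|=1$. Throughout the box we now have $e(p)\le\delta^2$, where $\delta=0.03/(\alpha^2N)$.

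Let $\lambda=\zeta_1(0)$. On the box,
$$|\zeta_1-\lambda|\le2N\delta,\qquad|\zeta_k+\bar\zeta_k-\zeta_1|\le\delta,\qquad\min(|\zeta_k|,|\bar\zeta_k|)\le\delta.$$
Set $\xi_k(p)=0$ if $|\zeta_k(p)|\le\delta$, and $\xi_k(p)=1$ otherwise. Every entry of $z-\lambda(\xi,\mathbf 1-\xi)$ on the box then has absolute value at most $(2N+2)\delta\le1/(8\alpha^2)$.

At the origin this gives $1\le\sqrt q\,|\lambda|+\sqrt{2q}/(8\alpha^2)$, so $|\lambda|\ge1/(2\alpha)$. It follows that $|\zeta_1|>\delta$ on the box, so $\xi_1\equiv1$. At interior pixels, each entry of $\lambda L\xi$ has absolute value at most
$$\delta+\frac{\alpha}{8\alpha^2}\le\frac1{4\alpha}<|\lambda|.$$
The entries of $L\xi$ are integers, so they vanish. Thus $\xi$ is a solution of radius $N$, a contradiction. ∎

### B.2 Proof of Theorem 1

Given a tile set, use Appendix A.2 to express that each pixel holds a tile compatible with its right and upper neighbors. Form the network (4).

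A doubly periodic tiling gives a solution of some size, so the network is ill-posed at that size. If the plane cannot be tiled, then by compactness some finite square cannot be tiled. There is then no solution of some radius, and Lemma 2 gives finite gain. An algorithm as in the theorem would contradict (T1). ∎

### B.3 Proof of Proposition 1

Let $\operatorname{gain}(W)\le\Lambda$. For $D\in\mathcal D_1$ we have $I-D(W+V)=(I-DW)(I-G_DV)$. Lemma 1 and the Neumann series show that
$$\|V\|_1\le\frac1{2\Lambda}\quad\Longrightarrow\quad\operatorname{gain}(W+V)\le2\Lambda.\tag{9}$$

For the converse we use exponential weights, as in [5]. Let $W^\beta$ be obtained by multiplying the kernel entries at offset $r$ by $e^{\beta\cdot r}$. Choose $\mu>0$ so that $\|W^\beta-W\|_1\le\epsilon/2$ whenever $\|\beta\|\le\mu$.

Let $S$ be a finite set of nodes of the plane, and let $p_i$ be the pixel of node $i$. Placing $S$ in a large torus shows that $G=M_S^{-1}$ exists. By diagonal similarity, the corresponding inverse for $W^\beta$ has entries $e^{\beta\cdot(p_i-p_j)}G_{ij}$.

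Fix $i,j\in S$, and take a node $v$ very far from $S$. Add two entries to the kernel of $W^\beta$: one of weight $\epsilon/4$ that connects $i$ to $v$, and one of weight $\pm\epsilon/4$ that connects $v$ to $j$. Their offsets are so long that they create no other connection within $S\cup\{v\}$. The new kernel is well-posed, so its principal minors on a large torus are positive. Taking the Schur complement at $v$ gives
$$M_{vv}\mp(\epsilon/4)^2e^{\beta\cdot(p_i-p_j)}G_{ij}>0.$$
Using both signs and the best $\beta$, we get
$$|G_{ij}|\le16\epsilon^{-2}(1+\|W\|_1)\,e^{-\mu\|p_i-p_j\|}.$$
The absolute row and column sums of $G$ are therefore bounded by a constant $K$ independent of $S$. Hence $\|G\|\le K$.

Finally, let $z$ be supported on a set $S$ of nodes of any torus. Extend both periodically, restrict them to $k\times k$ periods, and apply the planar bound. This gives
$$k^2\|z\|^2\le K^2\big(k^2\|M_Sz\|^2+O(k)\big).$$
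Letting $k\to\infty$ and using Lemma 1 proves $\operatorname{gain}(W)\le K$. ∎

### B.4 Proof of Theorem 2

*Membership.* Put $\omega=\|W\|_1$, and let $R$ be the least integer above $8\omega^2(1+\Lambda\omega)^2$. Call a set $S$ of nodes at size $R+2$ a *witness* if $\det M_S\le0$ or $\|M_S^{-1}\|>\Lambda$. A witness can be guessed and checked in exponential time by rational linear algebra. There is none if $\operatorname{gain}(W)\le\Lambda$. We show that there is one if $W$ is ill-posed at any size.

Take $z=DWz\ne0$ with $D\in\mathcal D_1$, and extend both periodically. For an $R\times R$ box $Q$, let $\partial Q$ be the surrounding ring of $4R+4$ pixels. Subscripts denote restriction, extended by zero. Averaging over translates gives a box with $z_Q\ne0$ and $\|z_{\partial Q}\|^2\le(8/R)\|z_Q\|^2$. Moreover,
$$(I-D_QW)z_Q=D_QWz_{\partial Q}.$$
Regard this as an identity at size $R+2$. If there were no witness, Lemma 1 would give
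$$\|(I-D_QW)^{-1}\|=\|I+G_{D_Q}W\|\le1+\Lambda\omega.$$
Then $1\le(1+\Lambda\omega)\,\omega\sqrt{8/R}$, contrary to the choice of $R$.

*Hardness.* Given an instance of (T2), let each pixel hold a tile and binary coordinates $(X,Y)\in\{0,\dots,N-1\}^2$. A circuit of polynomial size checks that:

- the right and upper neighbors have coordinates $(X+1,Y)$ and $(X,Y+1)$ modulo $N$;
- the tile matches its right neighbor unless $X=N-1$, and its upper neighbor unless $Y=N-1$;
- the tile is $\tau_0$ if $X=Y=0$.

A tiling gives a solution of size $3N$. Conversely, a solution of radius $N$ contains a full block of coordinates, and hence a tiling. Form $W$ by (4), and let $\Lambda_0=10^9\alpha^{10}N^8$, which has polynomial bit length. By Lemma 2, $W$ is ill-posed if a tiling exists, and has gain at most $\Lambda_0$ otherwise.

*Parameterizations.* Put $\widetilde W=W+I/(4\Lambda_0)$ and $\Lambda=2\Lambda_0$. If no tiling exists, then $\operatorname{gain}(\widetilde W)\le\Lambda$. This follows from the proof of (9), which uses only the spectral norm of the perturbation. If a tiling exists, Lemma 2 shows that every kernel within $\|\cdot\|_1$-distance $1/(2\Lambda)$ of $\widetilde W$ is ill-posed.

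Suppose the second statement fails for some $\Phi$ and $\pi$. Then the absence of a tiling is equivalent to the existence of a string $\theta$ of polynomial length with $\|\Phi(\theta)-\widetilde W\|_1\le1/(2\Lambda)$. Thus $\mathrm{coNEXP}\subseteq\mathrm{NP}$, and
$$\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}.$$
This contradicts $\mathrm{NP}\ne\mathrm{NEXP}$, which follows from the nondeterministic time hierarchy theorem [21]. ∎

### B.5 Proof of Lemma 3

Translate the start node to the origin. The true walk has no halting node, so both given walks depart from it. Let $k\ge1$ be the first step at which either does. The departing node has the correct direction and the correct pixel $(j,t)$, with $|j|\le t$, but an incorrect triple.

This triple must be wrong at a pixel inside the triangle. Indeed, if one of the three claimed pixels lies beyond an end of row $t-1$, then that end is also among the three. A correct claim about the end, together with admissibility, forces the correct claim $\bot$ beyond it.

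The other walk agrees with the true walk before step $k$. It has therefore written all of row $t-1$ correctly, and one of those nodes conflicts with the departing node. ∎

### B.6 Proof of Theorem 3

*The determinant in form (a).* Let $D=\operatorname{diag}(D_1,D_2)$ be any nonnegative diagonal matrix. Put $\Theta_k=(I+cD_k)^{-1}D_k$, whose diagonal entries $\theta_k(u)$ lie in $[0,1/c)$. The matrix $I-DW_0$ is block triangular, with diagonal blocks
$$(I+cD_1)(I-\Theta_1P),\qquad(I+cD_2)(I-\Theta_2P^T).$$
Both have positive determinant, since $\|P\|/c\le1/2$. Define
$$f_k=\sum_{\ell\ge0}(\Theta_kP)^\ell\Theta_kh,\qquad k=1,2.$$
Thus $f_k(u)\ge0$ is the total weight of walks from $u$ to halting nodes, where a walk has weight equal to the product of $\theta_k$ over its nodes. The rank-one determinant formula gives
$$\det(I-DW)=\det(I-DW_0)\,(1-\gamma),$$
where
$$\gamma=\psi^T(I-DW_0)^{-1}D\phi=f_2^T(E-C)f_1.\tag{10}$$

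*The machine does not halt.* Fix a start node $o$, and expand $f_1(o)f_2(o)$ as a sum over pairs of walks. By Lemma 3, each pair contains conflicting nodes $u$ and $v$, one from each walk. For circular padding, we apply the lemma after lifting both walks to the plane.

Cut the walks at $u$ and $v$. An initial segment with $\ell$ edges contributes a factor of at most $c^{-\ell}$, not counting its last node. With $K=\sum_{\ell\ge0}(P/c)^\ell$, we obtain
$$f_1(o)f_2(o)\le\sum_{u,v}C_{uv}K_{ou}K_{ov}f_1(u)f_2(v).\tag{11}$$

For every node $u$, the sum of $K_{ou}$ over start nodes $o$ is at most $1$. If $u$ is a start node, this holds because no edge enters it. Otherwise the term $\ell=0$ is absent, and the column sums of $P/c$ bound the sum by $\sum_{\ell\ge1}2^{-\ell}=1$. It follows that $\sum_oK_{ou}K_{ov}\le1$.

Summing (11) over $o$ now gives $f_2^TEf_1\le f_2^TCf_1$, that is, $\gamma\le0$. So $\det(I-DW)>0$ for every nonnegative diagonal $D$. By Lemma 1, the network is well-posed for every activation.

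*The machine halts.* Stop the true walk at its first halting node, and let $\ell$ be its number of nodes. These nodes have no conflicts, and the only edges among them are those of the walk.

Choose $d>0$ such that $\sigma$ is not $d$-Lipschitz. Place $k$ translates of the walk in the image, away from the border and with no two translates touching, even diagonally. Let $D_1=D_2$ equal $d$ on their nodes and $0$ elsewhere. Then (10) gives
$$\gamma=k\Big(\frac d{1+cd}\Big)^{2\ell}.$$
All sufficiently large images have room for enough translates to make $\gamma>1$. The determinant is then negative, and Lemma 1 gives two equilibria.

*Form (b).* With any input added to the linear channels, the equations (6) are solved uniquely by substitution from the border. Their effect on the first copy is $hh^T$ applied to the second copy, plus a term that depends only on that input. This term vanishes when the linear channels receive no input. The network is therefore well-posed exactly when the zero-padded network (5) is, and it inherits any pair of distinct equilibria of (5).

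*Form (c).* Let $D_0$ hold the slopes of the added channel in (7). Since $D_0T$ is nilpotent, $\det(I-10D_0T)=1$, and
$$x_0=(I-10D_0T)^{-1}D_0\mathbf 1\ge0.$$
The determinant formula holds with $\gamma=s^{-2}f_2^T(E-C)f_1$, where $Hx_0$ replaces $h$ in the definition of $f_1$. This vector is nonnegative and supported on halting nodes, so the proof of (11) is unchanged. Hence $\gamma\le0$ if the machine does not halt.

If it halts, take $d=1/5$ and $D_0=I/5$. Then $x_0=(2^j-1)/5$ in column $j$. Use one translate of the stopped true walk, placed in the right half of the image. This gives
$$\gamma\ge\frac{2^{s/2}-1}{5s^2}\Big(\frac d{1+cd}\Big)^{2\ell},$$
which exceeds $1$ for all large $s$. Lemma 1 again gives two equilibria. ∎

### B.7 Proof of Corollary 1

Suppose there were no such $W$. Given a Turing machine, form (5) and run the algorithm in parallel on all positive rational multiples of it.

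If the machine does not halt, Theorem 3 shows that all these multiples are well-posed, so one of them is eventually accepted. If the machine halts, each multiple is ill-posed at some size, so none is accepted. The machines that do not halt would then be recursively enumerable, which is false. ∎
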